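# The Gap to Capacity of Successive List Decoding and the Dispersion of Polarized Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar codes are used in practice with precoding and successive cancellation list decoding. The smallest gap to capacity that this combination can achieve is determined, up to a constant factor, as a function of the block length $N=2^n$ and the list size $L$. The result holds for Arıkan's transform on every symmetric binary-input memoryless channel of capacity in $(0,1)$, for every fixed error probability $\varepsilon<1/2$, and for all $L\ge N^A$, where $A$ is an absolute constant. For smaller lists the gap is determined within a factor $O(\log^2N)$. The gap has order $\bar V_k\sqrt{(k+1)2^{k-n}}$, where $\bar V_k$ is the average dispersion after $k$ polarization steps and $k$ is the least integer with $(k+1)2^{n-k}\le\log^2L$. The converse applies to every code, linear or not, and to every decoder that selects its list from the posterior distribution of the bits processed so far. Consequently, on a channel with scaling exponent $\mu$, lists of size $2^{N^\beta}$ with $0<\beta\le1/2$ give an optimal gap of $N^{-\beta-(1-2\beta)/\mu+o(1)}$. It is also proved that such decoders attain the normal approximation if and only if $(\log L)/\sqrt N\to\infty$. The main tool is a variance bound for arbitrary signed sums of the information densities of the synthetic channels.

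## I. Introduction

Polar codes achieve the capacity of symmetric, memoryless, binary-input channels (BICs) under successive cancellation (SC) decoding [1], but they approach it slowly. Their gap to capacity decays with a scaling exponent between $3.579$ and $4.714$ [7], [8], while the best codes have a gap of order $N^{-1/2}$ [6]. The practical remedy is to precode the input of the polar transform and to decode with a list [3]–[5]. At short lengths this comes very close to the normal approximation. It is natural to ask how large the list must be for the improvement to persist as $N$ grows.

Goela and Raginsky [2] studied functionals of the Blackwell measure along the polarization process. They suggested that following the channel dispersion might lead to a finer asymptotic analysis. The present paper shows that the dispersion process determines the finite-length scaling of list decoding.

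### A. Overview of contributions

Throughout, the channel is a symmetric BIC with capacity in $(0,1)$, and the target error probability is a fixed $\varepsilon<1/2$.

- Sec. II shows that the average dispersion of the synthetic channels, the average of its square root, and the fraction of unpolarized channels all have the same order.

- Sec. III defines successive list decoders and states the main results. Theorem 1 gives the optimal gap to capacity within a constant factor for all $L\ge N^A$. Corollary 1 gives the exact tradeoff between list size and scaling exponent. Theorem 2 identifies the list sizes that attain the normal approximation.

- Sec. IV studies the joint law of the information densities of the synthetic channels. Theorem 3 bounds the variance of every signed sum of them by $225N$. It follows that the unpolarized channels cannot fluctuate together.

- Sec. V proves the converse for arbitrary codes. Sec. VI constructs linear precoded polar codes that match it under standard list decoding. Sec. VII proves Theorem 2.

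### B. Relation to prior work

Successive cancellation list (SCL) decoding of polar codes is due to Tal and Vardy [3]. Polar subcodes [4] and PAC codes [5] let the frozen bits depend on earlier bits, and random dependencies were used in [19]. Mondelli, Hassani and Urbanke [10] proved that a fixed list size does not change the scaling exponent under MAP list decoding, nor under genie-aided SC decoding on the erasure channel. Fazeli, Vardy and Yao [12] bounded the list size that suffices for maximum-likelihood decoding of a given code. Large kernels bring the scaling exponent close to $2$ [18], but they change the transform.

The closest work is that of Coşkun and Pfister [11]. They measure the required list size by the conditional entropy of the information bits processed so far, and they relate this entropy to partial sums of the entropies of the synthetic channels. We adopt this view of the list as a buffer. To our knowledge, the optimal gap had not been determined as a function of a growing list size.

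Arıkan [13] proved that the polar transform decreases the average varentropy. Bastani Parizi and Telatar [14] proved that the erasure events of polarized erasure channels become weakly correlated. Theorem 3 is a decorrelation statement for all symmetric channels.

Several ingredients are classical. Lemma 6 is a list version of the Verdú–Han bound [16], applied to a segment of a code tree in the spirit of Jacobs and Berlekamp [15]. Lemma 7 is a random tree-code argument. Lemma 2 uses the test-function method of [7], [8].

### C. Frequently used notation

Logarithms are binary, except for $\ln$. We write $[i]=\{1,\dots,i\}$, $u^i=(u_1,\dots,u_i)$ and $\bar s=1-s$. An *interval* is a set of consecutive indices in $[N]$. The Gaussian tail function is $Q$. The symbols $c$ and $C$ denote positive constants that depend only on the channel and on $\varepsilon$, and may change from line to line. The constants $C_0,C_1,C_2$ and $A$ are absolute. For continuous output alphabets, sums over outputs are integrals and transition probabilities are densities.

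## II. Channel Functionals and the Polarization Process

### A. Functionals of the Blackwell measure

A BIC $W$ is *symmetric* if an involution of its output alphabet exchanges $W(\cdot|0)$ and $W(\cdot|1)$. Let $X$ be a uniform input and $Y$ the output. The Blackwell measure of $W$ is the law of $S=P(X=0|Y)$.

**Definition 1 (Self-information).** Let $h=-\log P(X|Y)$, so that $1-h$ is the information density. Put
$$H(W)=\mathbf E h=1-I(W),\qquad V(W)=\operatorname{Var}h,$$
$$Z(W)=\mathbf E\big[2\sqrt{S\bar S}\big],\qquad \zeta(W)=Z(W)(1-Z(W)).$$

Given $S=s$, the variable $h$ equals $\log(1/s)$ with probability $s$ and $\log(1/\bar s)$ otherwise. Its law therefore depends only on the Blackwell measure. The quantity $V(W)$ is the channel dispersion.

Let $W^-$ and $W^+$ be the two outputs of the polar transform. We use the following standard relations (see [7, Sec. I]), in which $H=H(W)$ and $Z=Z(W)$:
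$$Z^2\le H\le Z,\tag{1}$$
$$H(W^-)+H(W^+)=2H,\qquad H^2\le H(W^+)\le H,\tag{2}$$
$$Z(W^+)=Z^2,\qquad Z\sqrt{2-Z^2}\le Z(W^-)\le2Z-Z^2.\tag{3}$$
By (1), $\zeta^2\le H(1-H)\le2\zeta$.

**Lemma 1 (Fluctuations of one channel).** There is an absolute constant $C_0\ge4$ such that the following hold for every symmetric BIC.

(a) We have $V\le C_0\zeta$. For independent copies $h^{(1)},\dots,h^{(m)}$ of $h$ and all $x>0$,
$$\mathbf P\Big[\max_{t\le m}\Big|\sum_{i\le t}(h^{(i)}-H)\Big|>C_0\big(\sqrt{m\zeta x}+x\big)\Big]\le2^{1-x}.$$

(b) For every $\delta>0$ there is $v(\delta)>0$ such that $\zeta\ge\delta$ implies $\mathbf E\min\{(h-H)^2,1\}\ge v(\delta)$.

*Proof.* See Appendix A. ∎

### B. The polarization process

From now on, fix a symmetric BIC $W$ with $0<I(W)<1$. Then $V(W)>0$ by Lemma 1(b).

A *label of level $j$* is a word $b\in\{0,1\}^j$. The channel $W_b$ is obtained from $W$ by reading $b$ from the left and applying $-$ for each $0$ and $+$ for each $1$. Its parameters are written $H_b,V_b,Z_b,\zeta_b$. Let $\langle\cdot\rangle_j$ denote the average over labels of level $j$, and define
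$$\omega_j=\langle H_b(1-H_b)\rangle_j .$$

**Lemma 2 (Regularity of the process).** Let $g(z)=\sqrt{1-z}/\log^2(2/z)$, with $g(0)=0$. The following hold for all $j\ge0$.

(a) $\frac34\omega_j\le\omega_{j+1}\le\omega_j$.

(b) $\langle g(Z_b)\rangle_j\le C\omega_j$ and $\langle\sqrt{\zeta_b}\rangle_j\le C\omega_j$.

(c) For some $\delta>0$ depending only on $W$, the set $\mathcal M_j=\{b\in\{0,1\}^j:\zeta_b\ge\delta\}$ satisfies $|\mathcal M_j|\ge2^j\omega_j\ge\omega_0(3/2)^j$.

*Proof.* See Appendix B. ∎

**Remark 1.** By Lemmas 1 and 2, the average dispersion $\bar V_j=\langle V_b\rangle_j$, the average $\langle\sqrt{V_b}\rangle_j$, and the unpolarized fraction $2^{-j}|\mathcal M_j|$ all lie between $c\omega_j$ and $C\omega_j$. We state the results in terms of $\omega_j$.

## III. Successive List Decoding

### A. Codes and decoders

Let $N=2^n$ and $F=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$. A *code* is a nonempty set $\mathcal C\subseteq\{0,1\}^N$, and its rate is $R=N^{-1}\log|\mathcal C|$. A uniformly chosen $u\in\mathcal C$ is transmitted as $uF^{\otimes n}$. Since $F^{\otimes n}$ is invertible, every binary code of length $N$ has this form.

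A *linear precoded polar code* with frozen set $\mathcal F$ is a code in which each $u_i$ with $i\in\mathcal F$ is a prescribed linear function of $u^{i-1}$, and the other bits are free.

The *uniform model* is the one in which the input $U$ is uniform on all of $\{0,1\}^N$. Let $\pi_i(u^i|y)$ be the posterior probability of $U^i=u^i$ in this model. It is the path metric of SCL decoding.

**Definition 2 (Successive list decoder).** A decoder has *successive list size at most $L$* if there are lists $\mathcal L_i\subseteq\{0,1\}^i$, $i\in[N]$, such that:

1. $|\mathcal L_i|\le L$;
2. $\mathcal L_i$ depends on $y$ only through the distribution $\pi_i(\cdot|y)$;
3. the decoder either declares an error or outputs a word $\hat u$ with $\hat u^i\in\mathcal L_i$ for all $i$.

The lists may depend on the code in any way, and there is no bound on computation. Some condition like the second is necessary, since otherwise maximum-likelihood decoding would have list size one.

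**Example 1 (SCL decoding).** At stage $i$, the SCL decoder extends its paths in all ways allowed by the code and keeps the $L$ extensions with the largest $\pi_i$. It finally outputs the best surviving path. The earlier metrics are marginals of $\pi_i$, so Definition 2 holds.

**Definition 3 (Optimal gap).** Let $\Delta(N,L)$ be the least value of $I(W)-R$ over all codes that have a decoder with successive list size at most $L$ and error probability at most $\varepsilon$.

### B. Self-information of the synthetic channels

When $u$ is transmitted, define
$$h_i=-\log\frac{\pi_i(u^i|Y)}{\pi_{i-1}(u^{i-1}|Y)},$$
and for $J\subseteq[N]$ put
$$h(J)=\sum_{i\in J}h_i,\qquad H(J)=\mathbf Eh(J),\qquad \tilde h(J)=h(J)-H(J).$$

A label $b$ of level $j\le n$ determines a *block* $J_b$. This is the interval of the $m_b=2^{n-j}$ indices $i$ for which the $n$-digit binary expansion of $i-1$ begins with $b$.

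**Lemma 3 (Symmetry and block structure).**

(a) The law of $\pi_i(\cdot|Y)$ given the transmitted word $u$ depends only on $u^i$. The vector $(h_1,\dots,h_N)$ is independent of $u$.

(b) Let $m=2^{n-j}$. Jointly over the labels $b$ of level $j$,
$$h(J_b)=\sum_{t=1}^mh_b^{(t)}.$$
Here the vectors $(h_b^{(t)})_b$, $t\in[m]$, are independent copies of the self-information vector of the transform of length $2^j$. In particular, $h_b^{(t)}$ is distributed as the self-information of $W_b$.

*Proof.* (a) Let $Y^0$ be the output for the zero word. We may generate $Y$ from $Y^0$ by applying the involution of $W$ at the positions where $uF^{\otimes n}$ equals one. Then
$$\pi_i(w^i|Y)=\pi_i(w^i\oplus u^i|Y^0)\quad\text{for all }w^i.\tag{4}$$
Both claims follow, and each $h_i$ is a function of $Y^0$ alone.

(b) By (a), we may work in the uniform model. Arrange $U$ as a $2^j\times m$ matrix whose rows are the blocks, and put $T=UF^{\otimes(n-j)}$. Each row of $T$ is a bijective image of the same row of $U$. The transmitted matrix is $(F^{\otimes j})^{\mathsf T}T$, so the $m$ independent columns of $T$ pass through separate transforms of length $2^j$. The posterior probability of a row, given $Y$ and the earlier rows, therefore factors over the columns. ∎

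### C. Main results

For $0\le j\le n$, define
$$\Gamma_j=\omega_j\sqrt{(j+1)2^{j-n}}.$$
By Lemma 2(a),
$$\tfrac34\sqrt2\,\Gamma_j\le\Gamma_{j+1}\le2\Gamma_j,\qquad\text{where }\tfrac34\sqrt2>1.\tag{5}$$

**Theorem 1 (Optimal gap at every list size).** There is an absolute integer $A\ge3$ with the following property. Let $W$ be a symmetric BIC with $0<I(W)<1$, and let $0<\varepsilon<1/2$. There are $c,C,n_0$, depending only on $W$ and $\varepsilon$, such that the following hold for $n\ge n_0$.

(a) Let $L\ge N^A$, and let $k\ge0$ be the least integer with $(k+1)2^{n-k}\le\log^2L$. Then
$$c\,\Gamma_k\le\Delta(N,L)\le C\,\Gamma_k.$$
The upper bound is achieved by a linear precoded polar code under SCL decoding.

(b) If $1\le L<N^A$, then
$$c\,\omega_{n-\lceil\log n\rceil}\le\Delta(N,L)\le Cn^2\omega_n .$$

When $k\ge1$, the order in (a) can also be written as $k\,\omega_k/\log L$. The two bounds in (b) differ by a factor $O(n^2)$.

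**Remark 2 (Interpretation).** Among the unpolarized blocks of level $k$, the largest fluctuation of self-information has order $\sqrt{k2^{n-k}}$. The list can absorb fluctuations of up to $\log L$ bits. Larger ones must be covered by additional frozen bits. The level $k$ is where the two scales meet.

Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $j^{-1}\log(1/\omega_j)$. When they coincide, their common value is $1/\mu$, where $\mu$ is the scaling exponent of $W$. We do not assume that they coincide.

**Corollary 1 (List size versus scaling exponent).** Under the assumptions of Theorem 1, let $\log L=N^{\beta+o(1)}$ with $0<\beta\le1/2$. The lower and upper limits of $n^{-1}\log(1/\Delta(N,L))$ are
$$\beta+(1-2\beta)\underline\gamma\qquad\text{and}\qquad\beta+(1-2\beta)\overline\gamma .$$

*Proof.* We have $k=(1-2\beta)n+o(n)$. By Lemma 2(a), $\Gamma_k=N^{-\beta+o(1)}\omega_{\lfloor(1-2\beta)n\rfloor}$. If $\beta<1/2$, the index $\lfloor(1-2\beta)n\rfloor$ takes every nonnegative integer value. ∎

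**Example 2.** The bounds of [7], [8] give $1/4.714\le\underline\gamma\le\overline\gamma\le1/3.579$; see [9] for an improvement of the first. Thus, on every channel considered here, a gap of $N^{-1/3}$ requires $\beta>0.12$, and $\beta=0.22$ suffices.

**Theorem 2 (List size for the normal approximation).** Under the assumptions of Theorem 1, let $L=L(N)$. Then
$$\sqrt N\,\Delta(N,L)\to\sqrt{V(W)}\,Q^{-1}(\varepsilon)\quad\Longleftrightarrow\quad\frac{\log L}{\sqrt N}\to\infty .$$
In that case the limit is attained by linear precoded polar codes under SCL decoding. If $\log L=o(\sqrt N)$, then $\sqrt N\,\Delta(N,L)\to\infty$.

## IV. Joint Fluctuations of the Synthetic Channels

### A. A variance bound for signed sums

The total $h([N])$ is a sum of $N$ independent terms and has variance $NV(W)$. The following theorem shows that the order $N$ persists under arbitrary bounded weights.

**Theorem 3 (Decorrelation).** For every symmetric BIC, every $N=2^n$, and all $a_1,\dots,a_N\in[-1,1]$,
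$$\operatorname{Var}\Big(\sum_{i=1}^Na_ih_i\Big)\le225N.$$

*Proof.* Work in the uniform model. Let $Y_{\sim p}$ be the output with coordinate $p$ deleted, and put
$$h_i^{[p]}=-\log P(U_i|U^{i-1},Y_{\sim p}).$$
As in (4), $h_i^{[p]}$ is a function of $Y^0_{\sim p}$. The coordinates of $Y^0$ are independent, so the Efron–Stein inequality [17, Ch. 3] gives
$$\operatorname{Var}\Big(\sum_ia_ih_i\Big)\le\sum_{p=1}^N\mathbf E\Big[\Big(\sum_ia_i(h_i-h_i^{[p]})\Big)^2\Big].\tag{6}$$

Fix $p$. For $0\le i\le N$, let $\mathcal G_i=\sigma(Y,U^i)$ and
$$\xi_i=\log\frac{W(Y_p|0)+W(Y_p|1)}{P(Y_p|U^i,Y_{\sim p})}.$$
The denominator is a convex combination of the two terms in the numerator, so $\xi_i\ge0$. Bayes' rule gives $h_i-h_i^{[p]}=\xi_i-\xi_{i-1}$. Hence
$$\mathbf E\big[2^{\xi_i-\xi_{i-1}}\,\big|\,\mathcal G_{i-1}\big]\le\sum_{u_i}P(u_i|U^{i-1},Y_{\sim p})=1.$$
Thus $2^{\xi_i}$ is a supermartingale, and so is $\xi_i$ by Jensen's inequality.

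Summing over the values of $Y_p$ gives $\mathbf E2^{\xi_0}\le2$. By the maximal inequality, $\xi^*=\max_i\xi_i$ satisfies $\mathbf P[\xi^*\ge t]\le2^{1-t}$. Integrating this tail gives $\|\xi^*\|_2\le3$.

Write the Doob decomposition $\xi_i=\xi_0+M_i-B_i$. Here $M$ is a martingale, $B$ is predictable and nondecreasing, and $M_0=B_0=0$. We have
$$B_N^2\le2\sum_i(B_i-B_{i-1})(B_N-B_{i-1}),\qquad \mathbf E[B_N-B_{i-1}|\mathcal G_{i-1}]\le\xi_{i-1}.$$
Therefore $\mathbf EB_N^2\le2\mathbf E[\xi^*B_N]$, and $\|B_N\|_2\le6$. Since $|\xi_N-\xi_0|\le\xi^*$, we also get $\|M_N\|_2\le9$.

Martingale increments are orthogonal and $B$ is monotone, so
$$\Big\|\sum_ia_i(\xi_i-\xi_{i-1})\Big\|_2\le\|M_N\|_2+\|B_N\|_2\le15.$$
Substituting in (6) completes the proof. ∎

### B. The largest fluctuation among unpolarized blocks

There are at least $\omega_0(3/2)^j$ unpolarized labels of level $j$. Since $3/2>\sqrt2$, Theorem 3 forces their fluctuations to cancel on average. The next lemma deduces that one of them is large.

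**Lemma 4.** There are $c_1>0$ and $j_0$, depending only on $W$, with the following property. Let $j\ge j_0$ and $m=2^{n-j}\ge j$. If $\mathcal B\subseteq\mathcal M_j$ and $|\mathcal B|\ge|\mathcal M_j|/2$, then
$$\mathbf P\Big[\max_{b\in\mathcal B}\tilde h(J_b)\le c_1\sqrt{mj}\Big]<\frac14 .$$

*Proof.* Using Lemma 3(b), put
$$d_b^{(t)}=h_b^{(t)}-H_b,\qquad T_b(t)=\sum_{i\le t}d_b^{(i)}.$$
Then $T_b(m)=\tilde h(J_b)$. Let $\tau$ be the first time $t\le m$ at which $|T_b(t)|>3C_0\sqrt{mj}$ for some $b\in\mathcal B$, with $\tau=\infty$ if there is none. Lemma 1(a) with $x=2j$ gives $\mathbf P[\tau\le m]\le2^{1-j}$.

Choose $\eta\in(0,1]$ with $e^{6C_0\eta}\le1.03$, and put $\theta=\eta\sqrt{j/m}\le1$. Define
$$w_b(t)=\frac{e^{\theta T_b(t)}}{\sum_{b'\in\mathcal B}e^{\theta T_{b'}(t)}},\qquad\Phi_t=\ln\Big(\frac1{|\mathcal B|}\sum_{b\in\mathcal B}e^{\theta T_b(t)}\Big),$$
$$\bar d_t=\sum_{b\in\mathcal B}w_b(t-1)d_b^{(t)},\qquad R_t=\sum_{b\in\mathcal B}w_b(t-1)\min\{(d_b^{(t)}-\bar d_t)^2,1\}.$$
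Let $\mathbf E_{t-1}$ denote expectation given the first $t-1$ copies.

On $\{\tau\ge t\}$, every weight $w_b(t-1)$ is at most $1.03^j/|\mathcal B|$. We have $\mathbf E_{t-1}\bar d_t=0$. Theorem 3 at length $2^j$ and Lemma 2(c) give
$$\mathbf E_{t-1}\bar d_t^{\,2}\le225\cdot2^j\Big(\frac{1.03^j}{|\mathcal B|}\Big)^2\le C(0.95)^j.\tag{7}$$

Let $v=v(\delta)$ be as in Lemma 1(b). We use the inequality $\min\{(x-y)^2,1\}\ge\frac12\min\{x^2,1\}-y^2$. Together with (7), it shows for large $j$ that
$$\mathbf E_{t-1}R_t\ge v/4\quad\text{on }\{\tau\ge t\}.\tag{8}$$

For all real $x$, we have $e^x\ge1+x+\frac13\min\{x^2,1\}$. Since $\theta\le1$ and $R_t\le1$,
$$\Phi_t-\Phi_{t-1}=\theta\bar d_t+\ln\sum_bw_b(t-1)e^{\theta(d_b^{(t)}-\bar d_t)}\ge\theta\bar d_t+\frac{\theta^2}4R_t.\tag{9}$$

For large $j$, the martingales $\sum_t\bar d_t$ and $\sum_t(R_t-\mathbf E_{t-1}R_t)$, stopped at $\min\{\tau,m\}$, have second moments at most $m$. Apply Chebyshev's inequality and (8), recalling that $m\ge j$. With probability tending to one as $j\to\infty$, uniformly in $m$ and $\mathcal B$,
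$$\tau=\infty,\qquad\sum_{t\le m}R_t\ge\frac{mv}8,\qquad\Big|\sum_{t\le m}\bar d_t\Big|\le j^{1/4}\sqrt m .$$
On this event, summing (9) gives
$$\max_{b\in\mathcal B}T_b(m)\ge\frac{\Phi_m}\theta\ge\frac{\eta v}{32}\sqrt{mj}-j^{1/4}\sqrt m .$$
Take $c_1=\eta v/64$ and $j_0$ large. ∎

### C. Upper bounds on all intervals

**Lemma 5.** Let $1\le s\le n$, put $x_l=2l+s$, and fix $\mathcal T\subseteq[N]$. With probability at least $1-2^{2-s}-2/N$, the following hold simultaneously.

(a) For every label $b$ of every level $l\le n$,
$$|\tilde h(J_b)|\le C_0\big(\sqrt{m_b\zeta_bx_l}+x_l\big).$$

(b) For every interval $J$,
$$h(J\cap\mathcal T)\le|J\cap\mathcal T|+3n.$$

(c) For every $j\le n$ and every interval $J$ inside a block of level $j$,
$$|\tilde h(J)|\le C_1\big(\sqrt{2^{n-j}x_j}+n\big).$$

*Proof.* By Lemmas 1(a) and 3(b), assertion (a) fails with probability at most $\sum_l2^l2^{1-2l-s}\le2^{2-s}$.

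In the uniform model, $\mathbf E[2^{h_i-1}|Y,U^{i-1}]\le1$. Hence $\mathbf E2^{h(K)-|K|}\le1$ for every fixed $K\subseteq[N]$. By Markov's inequality and a union bound over at most $N^2$ intervals, (b) fails with probability at most $1/N$. We also require (b) with $[N]$ in place of $\mathcal T$, at a further cost of $1/N$.

To prove (c), split $J$ into maximal blocks. There are at most two of each level $l\ge j$. If $2^{n-l}\ge n$, then $x_l\le3\cdot2^{n-l}$, so by (a) such a block contributes at most $3C_0\sqrt{2^{n-l}x_l}$. Since $x_l\le x_j(1+2(l-j))$, these contributions sum to an absolute multiple of $\sqrt{2^{n-j}x_j}$.

The blocks shorter than $n$ form at most two intervals, of total length less than $4n$. On each such interval $K$, we have $0\le H(K)\le|K|$ and $0\le h(K)\le|K|+3n$. Together they contribute at most $10n$. ∎

## V. The Converse

### A. A bound for one interval

For $u\in\mathcal C$, let $\nu_i(u)$ be the number of codewords with prefix $u^i$. For $J=\{p+1,\dots,q\}$, define the *slack*
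$$\sigma_u(J)=|J|-\log\frac{\nu_p(u)}{\nu_q(u)}-H(J).$$
For a linear precoded polar code, this equals $|\mathcal F\cap J|-H(J)$. For every code, slack is additive over adjacent intervals, and
$$\sigma_u([N])=N(I(W)-R).$$

**Lemma 6.** Let $U$ be uniform on $\mathcal C$, and let the decoder have successive list size at most $L$. For every interval $J$ and every $t\ge0$,
$$\mathbf P\big[\text{decoding is correct},\ \tilde h(J)\ge\sigma_U(J)+\log L+t\big]\le2^{-t}.$$
If $J$ ends at $N$, the same holds with $\log L$ replaced by $0$.

*Proof.* Let $J=\{p+1,\dots,q\}$. Correct decoding implies $U^q\in\mathcal L_q$. This event and the inequality in the statement depend only on $U^q$ and $\pi_q(\cdot|Y)$.

By Lemma 3(a), their joint probability is unchanged if the bits after position $q$ are replaced by independent uniform bits. The output then has the conditional law $P(y|u^q)$ of the uniform model. By Bayes' rule,
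$$P(y|u^q)=P(y|u^p)\,2^{|J|-h(J)}.$$
Thus the joint probability of the prefix $u^q$ and the output $y$ is
$$\frac{\nu_q(u)}{|\mathcal C|}P(y|u^q)=\frac{\nu_p(u)}{|\mathcal C|}P(y|u^p)\,2^{\sigma_u(J)-\tilde h(J)}.$$
On the event in question, the last factor is at most $2^{-t}/L$. For each $u^p$ and $y$, at most $L$ extensions lie in $\mathcal L_q$. Summing over these extensions, over $y$, and over $u^p$ gives $2^{-t}$.

If $q=N$, use the list consisting of the decoder's output. No bits need to be replaced in that case. ∎

Take $J=[N]$ and $t=n$. The central limit theorem then recovers the usual converse [6]: uniformly in $L$,
$$\liminf_{N\to\infty}\sqrt N\,\Delta(N,L)\ge\sqrt{V(W)}\,Q^{-1}(\varepsilon)>0.\tag{10}$$

### B. Proof of the lower bound in Theorem 1(a)

Put $\Lambda=\log L\ge3n$. Then $k\le n$. If $k$ is bounded by a constant, then $\Gamma_k\le C/\sqrt N$ by (5), and (10) proves the claim. We may therefore assume that $k$ exceeds any required constant.

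Minimality of $k$ gives $k2^{n-k+1}>\Lambda^2$, and hence $2^{n-k}\ge n$. Fix an integer $r\ge1$ with $c_12^{r/2-1}\ge36$, and put $j=k-r$ and $m=2^{n-j}$. For $k\ge2r$, we have $mj\ge2^{r-2}\Lambda^2$. Thus
$$m\ge j,\qquad 9\Lambda\le\tfrac14c_1\sqrt{mj}.\tag{11}$$

*Step 1: fixing a codeword.* Consider any code and decoder with error probability at most $\varepsilon$. There are at most $4^j$ intervals that are unions of blocks of level $j$. Apply Lemma 6 to each, with $t=2j+2$, and note that $\Lambda+2j+2\le3\Lambda$. With probability at least $1-\varepsilon-\frac14>\frac14$,
$$\tilde h(J)<\sigma_U(J)+3\Lambda\quad\text{for all these intervals }J.\tag{12}$$
The variables $\tilde h(J)$ are independent of $U$. There is therefore a codeword $u$ for which (12) has probability greater than $1/4$. Fix it, and write $\sigma=\sigma_u$.

*Step 2: many blocks have large slack.* Let $\mathcal B$ be the set of $b\in\mathcal M_j$ with $\sigma(J_b)+3\Lambda\le c_1\sqrt{mj}$. If $|\mathcal B|\ge|\mathcal M_j|/2$, then (12) contradicts Lemma 4. Hence $\mathcal M'=\mathcal M_j\setminus\mathcal B$ satisfies
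$$|\mathcal M'|\ge2^{j-1}\omega_j,\qquad\sigma(J_b)>c_1\sqrt{mj}-3\Lambda\quad(b\in\mathcal M').\tag{13}$$

*Step 3: the remaining intervals cannot compensate.* Let $\Xi=\sum_b|\tilde h(J_b)|$, where the sum is over all labels of level $j$. By Lemmas 1(a), 2(b) and 3(b),
$$\mathbf E\Xi\le\sum_b\sqrt{mV_b}\le C\sqrt m\,2^j\omega_j\le C\sqrt m\,|\mathcal M'|.$$
By Markov's inequality, some outcome satisfies both (12) and $\Xi\le5\mathbf E\Xi$.

Removing the blocks of $\mathcal M'$ from $[N]$ leaves at most $2|\mathcal M'|$ intervals. Evaluating (12) at this outcome shows that their total slack is at least $-5\mathbf E\Xi-6\Lambda|\mathcal M'|$. Adding (13) gives
$$N(I(W)-R)\ge|\mathcal M'|\big(c_1\sqrt{mj}-9\Lambda-C\sqrt m\big).$$
By (11), the bracket is at least $\frac12c_1\sqrt{mj}$ for large $j$. Since $N=2^jm$,
$$I(W)-R\ge c\,\omega_j\sqrt{j/m}\ge c\,\Gamma_j\ge c\,2^{-r}\Gamma_k .$$
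This proves the lower bound. ∎

## VI. The Construction of Codes

### A. Random linear precoding

**Lemma 7.** Fix $\mathcal F\subseteq[N]$. Suppose that, with probability at least $1-\varepsilon'$, both of the following hold:
$$h(J)-|\mathcal F\cap J|\le\log L-3n\quad\text{for every interval }J,\tag{14}$$
$$h(J)-|\mathcal F\cap J|\le-2n\quad\text{for every }J=\{p,\dots,N\}\text{ with }p\notin\mathcal F.\tag{15}$$
Then some linear precoded polar code with frozen set $\mathcal F$ has SCL error probability at most $\varepsilon'+2/N$ at list size $L$.

*Proof.* Choose the linear functions defining the frozen bits independently and uniformly. Call a nonzero $e^i\in\{0,1\}^i$ a *competitor at stage $i$* if it is a prefix of a codeword and
$$\pi_i(e^i|Y^0)\ge\pi_i(0^i|Y^0).$$
By linearity and (4), decoding succeeds if every stage has fewer than $L$ competitors and stage $N$ has none.

Fix $Y^0$ satisfying (14) and (15). Consider the words $e^i$ whose first one is at position $p$, and put $J=\{p,\dots,i\}$. Their total posterior probability is at most $\pi_{p-1}(0^{p-1}|Y^0)$, so at most $2^{h(J)}$ of them satisfy the metric inequality. Each is a prefix of a codeword with probability $2^{-|\mathcal F\cap J|}$ if $p\notin\mathcal F$, and with probability zero otherwise.

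Sum over $p$. The expected number of competitors is at most $L/N^2$ at each stage by (14), and at most $1/N$ at stage $N$ by (15). Markov's inequality and a union bound give an average error probability of at most $\varepsilon'+2/N$. ∎

### B. The frozen set

Begin with
$$\mathcal F_0=\{i:\lceil H([i])\rceil>\lceil H([i-1])\rceil\}.$$
Since $0\le\mathbf Eh_i\le1$,
$$\big||\mathcal F_0\cap J|-H(J)\big|\le1\quad\text{for every interval }J.\tag{16}$$

Choose an integer $s$ with $2^{2-s}\le\varepsilon/2$, and assume $n\ge s$. Fix a level $j\le n$, to be chosen below, and put $m=2^{n-j}$ and $\kappa=2j+s\le3n$.

Grow a tree of labels from the empty label. Split a label $b$ into $b0$ and $b1$ if its level is less than $j$ and $m_b\zeta_b>\kappa$. The blocks of the leaves partition $[N]$. Call a leaf *early* if its level is less than $j$.

In the block of each leaf $b$, freeze
$$e_b=\Big\lceil C_0\big(\sqrt{m_b\zeta_b\kappa}+\kappa\big)\Big\rceil+1$$
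further positions. If fewer than $e_b$ free positions are available, freeze all of them. Call the resulting frozen set $\mathcal F_1$. A leaf is *saturated* if its whole block lies in $\mathcal F_1$.

**Lemma 8.** The set $\mathcal F_1$ satisfies
$$|\mathcal F_1|\le NH(W)+CN\Gamma_j .$$
With probability at least $1-\varepsilon/2-2/N$, every interval $J$ satisfies
$$h(J)-|\mathcal F_1\cap J|\le D,\qquad\text{where }D=C_2\big(\sqrt{m\kappa}+n\big).$$

*Proof.* We first bound the size. By Lemma 2(b), the number of split labels of level $l$ is at most
$$\sum_{b\in\{0,1\}^l}\sqrt{m_b\zeta_b/\kappa}\le C\sqrt{N/\kappa}\;2^{l/2}\omega_l .$$
By Lemma 2(a), the sequence $2^{l/2}\omega_l$ grows geometrically. The number of leaves is therefore at most $1+C\sqrt{N/\kappa}\,2^{j/2}\omega_j$.

An early leaf has $e_b\le C\kappa$. A leaf of level $j$ has $e_b\le C\kappa+C_0\sqrt{m\zeta_b\kappa}$. Applying Lemma 2(b) once more,
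$$\sum_{\text{leaves}}e_b\le C\kappa+C\sqrt{N\kappa2^j}\,\omega_j\le CN\Gamma_j .$$
The last step uses $\kappa\le C(j+1)$ and $\kappa\le3n\le CN\Gamma_0\le CN\Gamma_j$. Together with (16), this proves the size bound.

Next, let $\mathcal T$ be the union of the saturated blocks, and work on the event of Lemma 5. Split $J$ into three kinds of parts.

*The part in $\mathcal T$.* It contributes at most $3n$, by Lemma 5(b).

*Whole unsaturated blocks.* Each contributes at most zero. Indeed, (16) and Lemma 5(a) give
$$|\mathcal F_1\cap J_b|\ge H(J_b)-1+e_b\ge h(J_b).$$

*At most two partial unsaturated blocks.* If the leaf has level $j$, the part contributes at most $1+C_1(\sqrt{m\kappa}+n)$, by (16) and Lemma 5(c).

Suppose instead that the leaf is early, so that $m_b\zeta_b\le\kappa$. If $Z_b>1/2$, then (1) gives $1-H_b\le4\zeta_b$. The block would then have at most $4\kappa+1\le e_b$ positions outside $\mathcal F_0$, and it would be saturated. Thus $Z_b\le1/2$, and $H(J_b)\le2m_b\zeta_b\le2\kappa$. Lemma 5(a) gives $h(J_b)\le(2+2C_0)\kappa$. Since every $h_i$ is nonnegative, this also bounds the contribution of the part.

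Adding the contributions and using $\kappa\le3n$ proves the lemma with an absolute constant $C_2$. ∎

### C. Proof of the upper bound in Theorem 1(a)

Let $A$ be an integer with $A\ge6C_2+6$, and put $\Lambda=\log L\ge An$. Choose an integer $r\ge1$ with
$$C_2\sqrt{2^{-r}(2r+s+2)}\le\tfrac12,$$
and let $j=\min\{k+r,n\}$.

If $j=k+r$, then $m\kappa\le2^{-r}(2r+s+2)\Lambda^2$. If $j=n$, then $\sqrt{m\kappa}\le2n$. In both cases,
$$D\le\Lambda/2+3C_2n\le\Lambda-3n .$$

Obtain $\mathcal F$ from $\mathcal F_1$ by freezing the last $\lceil D\rceil+2n$ free positions, or all of them if there are fewer. On the event of Lemma 8, condition (14) holds. Condition (15) also holds, because all newly frozen positions come after every remaining free position.

Lemma 7 now gives a code with error probability at most $\varepsilon/2+4/N$, which is at most $\varepsilon$ for large $n$.

It remains to bound the rate loss. Since $\omega_j\ge2^{-j}\omega_0$,
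$$\sqrt{m\kappa}=N2^{-j}\sqrt{\kappa/m}\le CN\Gamma_j.$$
Also $n\le CN\Gamma_j$. The last step therefore froze at most $CN\Gamma_j$ positions. By Lemma 8 and (5),
$$I(W)-R\le C\Gamma_j\le C2^r\Gamma_k .$$
This proves the upper bound. ∎

### D. Proof of Theorem 1(b)

The gap $\Delta(N,L)$ is nonincreasing in $L$. At $L=N^A$, we have $k=n-\log n+O(1)$. The lower bound therefore follows from part (a) and Lemma 2(a).

For the upper bound, use an ordinary polar code with SC decoding. Freeze the labels of level $n$ with $Z_b>\varepsilon/N$, so that the error probability is at most $\varepsilon$ [1]. For a frozen label, (1) gives
$$1-H_b\le2\sqrt{1-Z_b}\le2\log^2(2N/\varepsilon)\,g(Z_b).$$
By Lemma 2(b), the frozen fraction is at most $H(W)+Cn^2\omega_n$. ∎

## VII. The Normal Approximation

This section proves Theorem 2. Write $V=V(W)$ and $\tau_0=\sqrt V\,Q^{-1}(\varepsilon)$.

The last assertion of the theorem follows from Theorem 1(a), applied to the list size $\max\{L,N^A\}$. If $\log L=o(\sqrt N)$, then $k\to\infty$, and $\sqrt N\,\Gamma_k\to\infty$ by (5).

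### A. Sufficiency

Assume $(\log L)/\sqrt N\to\infty$, and fix $\tau>\tau_0$. Let $\eta>0$ satisfy $Q(\tau/\sqrt V)+\eta<\varepsilon$. Choose $s$ with $2^{2-s}\le\eta$.

By Lemma 5(c), there are constants $K$ and $j$ such that the following hold with probability at least $1-\eta-o(1)$:

- $|\tilde h(J)|\le K\sqrt N$ for every interval $J$;
- $|\tilde h(J)|\le\eta\sqrt N$ for every interval $J$ inside the first block $J_*$ of level $j$.

We also require $\tilde h([N])\le\tau\sqrt N$. By the central limit theorem, this fails with probability $Q(\tau/\sqrt V)+o(1)$.

Put
$$T_1=\lceil K\sqrt N\rceil,\qquad T_2=T_1+\lceil(\tau+2\eta)\sqrt N\rceil.$$
Starting from $\mathcal F_0$, unfreeze its first $T_1$ elements and then freeze the last $T_2$ free positions. Call the result $\mathcal F$. For large $N$, all the unfrozen elements lie in $J_*$, because $H(J_*)\ge2^{-j}NH(W)$ by (2).

By (16), every interval satisfies $h(J)-|\mathcal F\cap J|\le K\sqrt N+T_1+1$. Thus (14) holds for large $N$.

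Now let $J=\{p,\dots,N\}$ with $p\notin\mathcal F$. If $p\notin J_*$, then
$$h(J)-|\mathcal F\cap J|\le K\sqrt N+1-T_2\le1-\eta\sqrt N .$$
If $p\in J_*$, then $\tilde h(J)=\tilde h([N])-\tilde h([p-1])\le(\tau+\eta)\sqrt N$. Hence
$$h(J)-|\mathcal F\cap J|\le(\tau+\eta)\sqrt N+1-(T_2-T_1)\le1-\eta\sqrt N .$$
So (15) also holds for large $N$.

Lemma 7 gives codes with error probability at most $\varepsilon$ and gap at most $(\tau+2\eta)/\sqrt N+2/N$. Let $\eta\downarrow0$ and then $\tau\downarrow\tau_0$. Together with (10), this proves sufficiency.

### B. Necessity

Let $J_0$ and $J_1$ be the two halves of $[N]$. By Lemma 3(b), the vector $N^{-1/2}(\tilde h(J_0),\tilde h(J_1))$ converges to a centered Gaussian vector $(G_0,G_1)$. The sum $G=G_0+G_1$ has variance $V$.

We first show that this Gaussian vector is nondegenerate. Let $D_1,D_2$ be independent copies of $2S-1$ given input zero. They take values in $(-1,1]$. The self-informations $h^-,h^+$ of one polar transform satisfy
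$$h^-=1-\log(1+D_1D_2),\qquad h^-+h^+=2-\log(1+D_1)-\log(1+D_2).$$
If their covariance matrix were singular, $h^-$ would be an affine function of $h^-+h^+$. There would then be a continuous function $\phi$ such that
$$\log(1+dd')=\phi(d)+\phi(d')$$
for all $d,d'$ in the support of $D_1$ within $(-1,1]$. This gives $(1+d^2)(1+d'^2)=(1+dd')^2$, and hence $d=d'$. So $D_1$ would be constant, contradicting $V>0$.

Now suppose that $\sqrt N\,\Delta(N,L)\to\tau_0$, while $\log L\le K\sqrt N$ along a subsequence. Apply Lemma 6 with $t=n$ to $J_0$, $J_1$ and $[N]$. The last two intervals end at $N$, so they incur no term $\log L$.

Condition on the codeword, and write $a=\sigma_u(J_0)/\sqrt N$. Convergence to a nondegenerate Gaussian law is uniform over convex sets. Therefore
$$1-\varepsilon\le\sup_{a\in\mathbb R}\mathbf P\big[G_0\le a+K,\ G_1\le\tau_0-a,\ G\le\tau_0\big].\tag{17}$$

Given $G=y\le\tau_0$, the first two conditions confine $G_0$ to an interval of length $K+\tau_0-y$. Let $\rho^2>0$ be the conditional variance of $G_0$ given $G$. Whatever the value of $a$, that interval has conditional probability at most
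$$1-2Q\Big(\frac{K+\tau_0-y}{2\rho}\Big)<1.$$
The right side of (17) is thus strictly smaller than $\mathbf P[G\le\tau_0]=1-\varepsilon$. This contradiction completes the proof of Theorem 2. ∎

## VIII. Conclusion

For Arıkan's transform on a nontrivial symmetric channel, the best gap to capacity under successive list decoding is governed by the average dispersion at a single level of the polarization process. The list size selects that level. This gives the optimal gap within a constant factor for $L\ge N^A$, and it identifies $\sqrt N$ as the scale of $\log L$ at which the normal approximation is reached.

The results are expressed through $\omega_j$ and do not determine the scaling exponent of the channel itself. For $L<N^A$, a factor $O(\log^2N)$ remains between our bounds. Other kernels, and decoders outside Definition 2, are not covered.

## Appendix A: Proof of Lemma 1

(a) For $a\in\{0,1\}$, we have $\mathbf E[(h-a)^22^{h/4}]=\mathbf Ef_a(S)$, where
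$$f_a(s)=s^{3/4}\big(\log(1/s)-a\big)^2+\bar s^{3/4}\big(\log(1/\bar s)-a\big)^2 .$$
The function $f_0$ is at most an absolute multiple of $\sqrt{s\bar s}$. The function $f_1$ is bounded and vanishes to second order at $s=1/2$, so it is at most an absolute multiple of $1-2\sqrt{s\bar s}$.

Take $a=0$ if $Z\le1/2$, and $a=1$ otherwise. Then
$$\mathbf E[(h-a)^22^{h/4}]\le K\zeta$$
for an absolute constant $K$. In particular, $V\le K\zeta$.

Let $\theta_0=(\ln2)/4$. Apply $e^x\le1+x+\frac12x^2e^{|x|}$ with $x=\theta(h-a)$. For $|\theta|\le\theta_0$, this gives
$$\ln\mathbf Ee^{\theta(h-H)}\le K\zeta\theta^2 .$$
By Doob's maximal inequality, the probability that a partial sum exceeds $y$ in absolute value is at most $2\exp(-\theta y+Km\zeta\theta^2)$ for $0<\theta\le\theta_0$.

Take $\theta=\min\{\theta_0,\sqrt{x/(m\zeta)}\}$ and $y=C_0(\sqrt{m\zeta x}+x)$. The exponent is at most $-(C_0\theta_0-K)x$. The claim follows for a sufficiently large $C_0$.

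(b) The Blackwell measures of symmetric channels with $\zeta\ge\delta$ form a weakly compact set. On this set, $\mathbf E\min\{(h-H)^2,1\}$ is continuous. It vanishes only if $h$ is constant.

If the Blackwell measure gives positive mass to $(0,1)\setminus\{1/2\}$, then $h$ is not constant. Otherwise the channel is an erasure channel and $h$ is the erasure indicator, which is not constant because $\zeta>0$. The minimum over the set is therefore positive. ∎

## Appendix B: Proof of Lemma 2

(a) By (2), the two children of a channel with entropy $H$ have entropies $H\pm d$, where $0\le d\le H(1-H)$. Averaging $x(1-x)$ over these two values gives $H(1-H)-d^2$. This lies between $\frac34H(1-H)$ and $H(1-H)$.

(b) Consider the ratio
$$\frac{g(Z(W'^-))+g(Z(W'^+))}{2g(z)},$$
where $W'$ is any symmetric BIC and $z=Z(W')$.

As $z\to0$, we have $g(z^2)/g(z)\to1/4$ and $Z(W'^-)\le2z$. The upper limit of the ratio is thus at most $5/8$.

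As $z\to1$, we have $g(z^2)/g(z)\to\sqrt2$. By (3), $g(Z(W'^-))\le1-z^2=o(g(z))$. The ratio thus tends to $1/\sqrt2$.

Both estimates are uniform in $W'$. Hence there is an absolute $\delta_0>0$ such that the ratio is at most $0.72$ whenever $0<z(1-z)\le\delta_0$.

Put $g_j=\langle g(Z_b)\rangle_j$. Since $g\le1$ and $\zeta_b^2\le H_b(1-H_b)$,
$$g_{j+1}\le0.72\,g_j+\delta_0^{-2}\omega_j .$$
Dividing by $\omega_{j+1}\ge0.75\,\omega_j$ gives
$$\frac{g_{j+1}}{\omega_{j+1}}\le0.96\,\frac{g_j}{\omega_j}+\frac4{3\delta_0^2}.$$
So $g_j/\omega_j$ is bounded. The second bound in (b) follows because $\sqrt z\log^2(2/z)$ is bounded on $(0,1]$.

(c) By (1) and part (b),
$$\omega_j\le2\langle\zeta_b\rangle_j\le2C\sqrt\delta\,\omega_j+\tfrac12\,2^{-j}|\mathcal M_j| .$$
Choose $\delta$ with $2C\sqrt\delta\le1/2$. Then $|\mathcal M_j|\ge2^j\omega_j$, and part (a) gives $2^j\omega_j\ge\omega_0(3/2)^j$. ∎
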